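# Perfect 1-Factorizations of Random Regular Graphs via Kernels on Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

A 1-factorization of a graph is perfect if every two of its matchings form a Hamilton cycle. Such factorizations are hard to find because each matching takes part in many global constraints at once. In this paper, we prove that for every fixed $r\ge3$ a uniformly random $r$-regular graph of even order has a perfect 1-factorization with probability tending to one, confirming a conjecture of Kim and Wormald. To this end, we regard Hamiltonicity as a stationary kernel on matchings and expand it in zonal spherical functions. Boundedly many low frequencies approximate this kernel to any polynomial accuracy in operator norm, and they depend only on short cycles. It follows that the Hamiltonicity events among any fixed number of random matchings are asymptotically independent. Combining the expansion with an entropy argument, we then control two factorizations of the same graph. Finally, we obtain the limiting distribution of the number of perfect 1-factorizations.

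## 1 Introduction

A *1-factorization* of an $r$-regular graph is a partition of its edges into $r$ perfect matchings. It is *perfect* if the union of any two of them is a Hamilton cycle. The notion goes back to Kotzig (1964), whose conjecture on complete graphs is its best-known instance. For sparse graphs, the natural question is whether a typical regular graph has such a factorization.

Random regular graphs are Hamiltonian (Robinson & Wormald, 1994) and, for even order, have 1-factorizations (see also Janson, 1995; Molloy et al., 1997). Kim & Wormald (2001) proved that for even degree they decompose into Hamilton cycles. They did so by finding the asymptotic probability that prescribed pairs of independent random matchings are Hamiltonian, under restrictions on the set of pairs. They conjectured that random $r$-regular graphs of even order have perfect 1-factorizations for all $r\ge3$; see also Wormald (1999). The closest later work we know is that of Glock & Sgueglia (2025). They determined, up to a constant factor, the probability that a random matching is Hamiltonian with each of several given disjoint matchings, and applied this to binomial random graphs. For regular graphs, one needs exact constants, both for one factorization and for two factorizations sharing all their edges.

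In this paper, we prove the conjecture for every $r\ge3$. We build on the idea that Eremeev, Said & Borovitskiy (2026) use to evaluate heat and Matérn kernels on matchings. They expand a stationary kernel in zonal spherical functions, retain the partitions with a long first row, and reach these functions through the monomial expansion of zonal polynomials. We apply the same three steps to the indicator of Hamiltonicity, where they replace a global constraint by a local one.

We begin in Section 2 with the spectrum and truncation of this kernel. In Section 3, we treat arbitrary sets of Hamiltonian pairs, and then two overlapping factorizations. Section 4 deduces the main result, Theorem 8, and Section 5 discusses its scope. The longer proofs are in the appendices.

### 1.1 Background

Throughout, $r\ge3$ is fixed, $N=2n$, and $n\to\infty$.

**Matchings.** Let $\mathcal X_n$ be the set of perfect matchings of $[2n]$, with the uniform probability measure. The *generalized distance* $d(x,y)$ is the partition of $n$ formed by the half-lengths of the cycles of $x\cup y$. For $\mu\vdash n$, let $\operatorname{len}(\mu)$ be the number of parts, $n_j(\mu)$ the number of parts equal to $j$, and $A_\mu$ the set of matchings at distance $\mu$ from a fixed one.

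Tracing cycles edge by edge shows that, for uniform $y$, the variable $\operatorname{len}(d(x,y))$ is a sum of independent Bernoulli variables with means $1/(2i-1)$, $i\le n$. In particular, $x\cup y$ is a Hamilton cycle with probability
$$q_n=\frac{2^{n-1}(n-1)!}{(2n-1)!!}\sim\sqrt{\frac{\pi}{4n}}.$$

**Stationary kernels.** We call a function on $\mathcal X_n\times\mathcal X_n$ a *stationary kernel* if it depends only on $d(x,y)$. We do not require positive semi-definiteness. Let $\phi_\rho$, $\rho\vdash n$, be the zonal spherical functions, and let $d_{2\rho}$ be the number of standard tableaux of shape $2\rho$. We use two classical facts (Macdonald, 1995, Sections VII.1–2).

1. The kernels $d_{2\rho}\phi_\rho(d(x,y))$ define mutually orthogonal projections of $L^2(\mathcal X_n)$. The functions $\psi_\rho=\sqrt{d_{2\rho}}\,\phi_\rho$ form an orthonormal basis for the law of $d(x,y)$. Also, $\phi_{(n)}=1$ and $|\phi_\rho|\le1$.
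2. Let $p_\mu$ be the products of power sums. The *zonal polynomial* $\mathcal C_\rho=\sum_\mu|A_\mu|\phi_\rho(\mu)p_\mu$ is a combination of the monomial symmetric polynomials $m_\kappa$ with $\kappa\le\rho$ lexicographically, and the coefficient of $m_\rho$ is non-zero. Its value at $m$ ones is
$$\sum_\mu|A_\mu|\phi_\rho(\mu)\,m^{\operatorname{len}(\mu)}=\prod_{(i,j)\in\rho}(m+2j-i-1).\tag{1}$$

**Random regular graphs.** In the *pairing model*, each of $N$ vertices has $r$ half-edges, and the $rN$ half-edges are matched uniformly. Let $X_\ell$ count the cycles of length $\ell$. These counts converge jointly to independent Poisson variables $P_\ell$ with means $\lambda_\ell=(r-1)^\ell/(2\ell)$. Conditioning on $X_1=X_2=0$ gives the uniform simple $r$-regular graph (Bollobás, 1980). We use small subgraph conditioning in the following form, where $(X)_j$ denotes a falling factorial and $0^0=1$.

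**Theorem 1.** *Let $Y\ge0$ be a random variable in the pairing model with $\mathbb EY>0$. Let $\delta_\ell\ge-1$ satisfy $\sum\lambda_\ell\delta_\ell^2<\infty$. Suppose that, for every finitely supported sequence $(j_\ell)$,*
$$\frac{\mathbb E\big[Y\prod_\ell(X_\ell)_{j_\ell}\big]}{\mathbb EY}\to\prod_\ell\big(\lambda_\ell(1+\delta_\ell)\big)^{j_\ell},\qquad\text{and}\qquad\limsup\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\exp\sum_\ell\lambda_\ell\delta_\ell^2.$$
*Then $Y/\mathbb EY$ converges in distribution, jointly with the $X_\ell$, to $\prod_\ell(1+\delta_\ell)^{P_\ell}e^{-\lambda_\ell\delta_\ell}$. The limit has mean one. It is almost surely positive on the event that $P_\ell=0$ whenever $\delta_\ell=-1$.*

*Proof.* See Theorem 1 in Janson (1995), and Section 4 in Wormald (1999). ∎

## 2 The Hamiltonicity Kernel

Our main object is the stationary kernel
$$h(x,y)=q_n^{-1}\,\mathbf 1[d(x,y)=(n)],$$
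which has mean one. We estimate its eigenvalues in Section 2.1 and truncate it in Section 2.2. Section 2.3 treats its square as an operator.

### 2.1 Spectrum

Call $n-\rho_1$ the *level* of $\rho$, and put $\theta_\rho=\phi_\rho((n))$. These numbers are known explicitly, and Curticapean et al. (2018) used this spectrum to estimate the rank of $h$. We need their decay.

**Proposition 2.** *We have $h=\sum_\rho d_{2\rho}\theta_\rho\phi_\rho$ and $\sum_\rho d_{2\rho}\theta_\rho^2=1/q_n$. For fixed $k$, we have $\theta_\rho=O(n^{-k})$ uniformly over levels at least $k$, and $d_{2\rho}\theta_\rho^2=O(1)$ over levels at most $k$.*

*Proof.* See Appendix A.1. ∎

### 2.2 Truncation

Let $h_k$ be the part of this expansion with level at most $k$. Intuitively, $h_k$ can see whether $x\cup y$ has short cycles, and nothing else. The next statement makes this formal.

**Proposition 3.** *Fix $k$. The operator norm of $h-h_k$ on $L^2(\mathcal X_n)$ is $O(n^{-k-1})$. The function $h_k$ and all $\psi_\rho$ of level at most $k$ are polynomials of degree at most $k$ in $n_1,\dots,n_k$, with coefficients bounded as $n\to\infty$.*

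*Proof.* See Appendix A.2. The polynomial form comes from the change of basis between power sums and monomials. ∎

### 2.3 The Two-Step Kernel

On $\mathcal X_t$, define $g(x,x')=\mathbb E_y[h(x,y)h(x',y)]$. It measures the correlation between being Hamiltonian with $x$ and being Hamiltonian with $x'$, a quantity first estimated by Kim & Wormald (2001). We need its moments for matchings confined to blocks.

**Proposition 4.** *Fix integers $K,R\ge1$. There is a sequence $\varepsilon_t\to0$ with the following property. Split $[2t]$ into $K$ blocks of even size. Let $x^0$ be a matching with no edge between different blocks, and let $x$ be uniform among such matchings. Then*
$$\big(\mathbb E\,|g(x^0,x)-1|^R\big)^{1/R}\le\varepsilon_t.$$

*Proof.* See Appendix A.3. ∎

## 3 Pairwise Hamiltonian Matchings

We now estimate the probability that random matchings are pairwise Hamiltonian. Section 3.1 treats independent matchings, which govern the first moment in Theorem 1. Section 3.2 treats the dependent matchings that arise in the second moment.

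### 3.1 One Factorization

Let $x_1,\dots,x_r\in\mathcal X_n$ be independent and uniform, and give the edges of $x_i$ color $i$. Let $X^*_\ell$ count the $\ell$-cycles of their union that use at least three colors. Put
$$\delta_\ell=\begin{cases}-(r-1)^{1-\ell}&\text{if }\ell\text{ is odd},\\-(r-1)^{2-\ell}&\text{if }\ell\text{ is even}.\end{cases}\tag{2}$$

**Theorem 5.** *For any set $\Gamma$ of unordered pairs from $[r]$ and any finitely supported sequence $(j_\ell)$,*
$$\mathbb E\Big[\prod_{\{i,i'\}\in\Gamma}h(x_i,x_{i'})\prod_\ell(X^*_\ell)_{j_\ell}\Big]\to\prod_\ell\big(\lambda_\ell(1+\delta_\ell)\big)^{j_\ell}.$$
*In particular, all pairs in $\Gamma$ are Hamiltonian with probability $(1+o(1))q_n^{|\Gamma|}$.*

*Proof.* See Appendix B.1. We replace $h$ by $h_k$ one pair at a time, as in the counting lemma for dense graphs (Lovász, 2012). ∎

### 3.2 Two Factorizations

Two factorizations of one graph give every edge two colors. At each vertex $v$, these are related by a permutation $\pi_v\in S_r$.

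Formally, fix $\boldsymbol\pi=(\pi_v)_{v\in[N]}$ and give the half-edge $(v,i)$ the *class* $(i,\pi_v(i))\in[r]^2$. Let $V_c$ be the set of vertices that have a half-edge of class $c$. Call $\boldsymbol\pi$ *admissible* if every $|V_c|=2m_c$ is even. In that case, match the half-edges within each class uniformly and independently.

Let $\mathcal A$ be the family of unions of two rows or two columns of $[r]^2$. From now on, $R=|\mathcal A|=r(r-1)$. For $a\in\mathcal A$, the edges with class in $a$ form a 2-factor $F_a$. Let $\Pi(\boldsymbol\pi)$ be the probability that all $F_a$ are Hamilton cycles.

**Theorem 6.** *If $\boldsymbol\pi$ is admissible and its empirical distribution tends to the uniform distribution on $S_r$, then*
$$\Pi(\boldsymbol\pi)\le(e^\gamma+o(1))\,q_n^R,\qquad\gamma=\sum_{\ell=2,4,\dots}\frac{r(r-2)(r-1)^{2-\ell}}{2\ell}.$$

*Proof.* See Appendix C. We reveal the edges in random order and bound the entropy lost by avoiding cycles. When boundedly many edges remain, the $R$ path systems are close to independent, and Proposition 4 applies. ∎

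## 4 Random Regular Graphs

It remains to sum over the ways in which two factorizations can overlap. We do this in Section 4.1 and prove the main result in Section 4.2.

### 4.1 From Matchings to Moments

In the pairing model, a *coloring* assigns the colors $[r]$ bijectively to the half-edges at each vertex. Let $Y$ count the colorings in which every edge is monochromatic and every two colors form a Hamilton cycle. For a simple graph, $Y$ is the number of ordered perfect 1-factorizations.

Given that the edges are monochromatic under a fixed coloring, the color classes are independent uniform matchings. Theorem 5 therefore gives
$$\mathbb EY\sim r!^N\,\frac{((N-1)!!)^r}{(rN-1)!!}\,q_n^{R/2}.\tag{3}$$
A second coloring is specified by $\boldsymbol\pi$. Taking the $\pi_v$ independent and uniform, we get
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\sim\mathbb E\big[J(\boldsymbol\pi)\,\Pi(\boldsymbol\pi)\,q_n^{-R}\big],\qquad J(\boldsymbol\pi)=\frac{(rN-1)!!\prod_c(|V_c|-1)!!}{((N-1)!!)^{2r}},\tag{4}$$
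where $J=\Pi=0$ for inadmissible $\boldsymbol\pi$.

**Proposition 7.** *We have $\mathbb EJ\to\big(\frac{r-1}{r-2}\big)^{(r-1)^2/2}$. The sequences $\boldsymbol\pi$ whose empirical distribution is at total variation distance more than $N^{-1/3}$ from uniform contribute $\exp(-\Omega(N^{1/3}))$ to $\mathbb EJ$.*

*Proof.* See Appendix B.2. For $r=3$, this variance calculation is due to Janson (1995) and Molloy et al. (1997). ∎

### 4.2 The Number of Perfect 1-Factorizations

**Theorem 8.** *Fix $r\ge3$, and let $G$ be a uniformly random simple $r$-regular graph on $2n$ vertices. With probability tending to one, $G$ has a perfect 1-factorization. More precisely, the number $Y(G)$ of ordered perfect 1-factorizations satisfies*
$$\mathbb EY(G)\sim e^{(r^2-1)/4}\,2^{(r-1)/2}\Big(\frac{\pi}{4n}\Big)^{r(r-1)/4}\Big(\frac{r!^2}{r^r}\Big)^n,$$
*and $Y(G)/\mathbb EY(G)$ converges in distribution to the almost surely positive variable*
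$$\prod_{\ell\ge3}(1+\delta_\ell)^{P_\ell}e^{-\lambda_\ell\delta_\ell}.$$

*Proof.* We check the hypotheses of Theorem 1 with $\delta_\ell$ from (2). In a perfect 1-factorization, every cycle shorter than $N$ uses at least three colors. The first hypothesis is therefore Theorem 5, with $\Gamma$ the set of all pairs.

For the second, split (4) according to whether the empirical distribution is within $N^{-1/3}$ of uniform. Theorem 6 holds uniformly in this range, since it holds along every sequence. Outside it, we use $\Pi\le1$ and Proposition 7. Thus
$$\limsup\frac{\mathbb EY^2}{(\mathbb EY)^2}\le e^\gamma\Big(\frac{r-1}{r-2}\Big)^{(r-1)^2/2}=\exp\Big(\gamma+\sum_{\ell\ge1}\frac{(r-1)^{2-\ell}}{2\ell}\Big)=\exp\sum_{\ell\ge1}\lambda_\ell\delta_\ell^2.$$
The last equality uses $1+r(r-2)=(r-1)^2$.

We have $\delta_\ell=-1$ exactly for $\ell=1,2$, and $Y=0$ unless $X_1=X_2=0$. Conditioning on this event multiplies the mean by a factor tending to $e^{\lambda_1+\lambda_2}=e^{(r^2-1)/4}$. This cancels the first two factors of the limit in Theorem 1. Stirling's formula applied to (3) finishes the proof. ∎

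## 5 Discussion

**Contiguity.** The limit in Theorem 8 is positive and has mean one. By Le Cam's first lemma, the uniform $r$-regular graph is therefore contiguous to the union of a uniformly random $r$-tuple of pairwise Hamiltonian matchings. A property holds with probability tending to one in either model exactly when it does in the other.

**Scope.** Our constants depend on $r$, so the result says nothing about growing degrees or about Kotzig's conjecture. Bipartite graphs also require a further argument. There, matchings are permutations of $[n]$, and three pairwise Hamiltonian matchings express an $n$-cycle as a product of two $n$-cycles. This forces $n$ to be odd. Spectrally, the sign character gives a high-level eigenvalue of modulus one, so the analog of Proposition 2 fails.

**Open Problem.** *Does a random $r$-regular graph on $2n$ vertices have a perfect 1-factorization with probability tending to one when $r=\lfloor n^\alpha\rfloor$, for some fixed $\alpha>0$?*

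## A Kernel Estimates

### A.1 Eigenvalues

*Proof of Proposition 2.* The coefficient of $h$ along $\psi_\rho$ is $\mathbb E[h\psi_\rho]=\psi_\rho((n))$. This gives the expansion. Parseval's identity gives $\sum d_{2\rho}\theta_\rho^2=\mathbb Eh^2=1/q_n$.

Taking the coefficient of $m$ in (1), we obtain
$$\theta_\rho=\frac1{2^{n-1}(n-1)!}\prod_{(i,j)\in\rho\setminus\{(1,1)\}}(2j-i-1).$$
This vanishes if $(3,2)\in\rho$. Any other partition of level $j\ge1$ has the form $(\rho_1,\rho_2,1^c)$ with $j=\rho_2+c$. The product then has absolute value $2^{\rho_1-1}(\rho_1-1)!\,(2\rho_2-3)!!\,(c+1)!$. Since $(2\rho_2-3)!!\le2^{\rho_2-1}(\rho_2-1)!$ and $(\rho_2-1)!(c+1)!\le j!$, we get
$$|\theta_\rho|\le2^{-c-1}\binom{n-1}{j}^{-1}.$$
For $k\le j\le n-1-k$, this is $O(n^{-k})$. For $j\ge n-k$, we have $c\ge n-2k$, and the bound is exponentially small.

Finally, a standard tableau is determined by its entries outside the first row. Hence $d_{2\rho}\le(2n)^{2j}$, which gives the last claim. ∎

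### A.2 Low Frequencies

We first record a standard fact about the model of Section 3.1.

**Lemma 9.** *The variables $n_j(d(x_i,x_{i'}))$, for $j\ge1$ and $i<i'$, and the variables $X^*_\ell$ converge jointly to independent Poisson variables. Their limiting means are $1/(2j)$ and $\lambda_\ell(1+\delta_\ell)$, respectively. All mixed moments converge.*

*Proof.* A fixed properly colored graph with $e$ edges is present with probability $(1+o(1))N^{-e}$. In a mixed factorial moment, overlapping tuples of distinct cycles have more edges than vertices, so they contribute $O(1/N)$. Disjoint tuples contribute the product of the limiting means.

Each limiting mean is $1/(2\ell)$ times the number of allowed colorings of a rooted oriented $\ell$-cycle. There are $(r-1)^\ell+(-1)^\ell(r-1)$ proper colorings. For even $\ell$, each pair of colors accounts for two of them. Subtracting these gives (2). ∎

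*Proof of Proposition 3.* The non-zero eigenvalues of $h-h_k$ are among the $\theta_\rho$ of level above $k$. Proposition 2 therefore bounds its norm.

Orthogonality inverts the definition of zonal polynomials:
$$p_\mu=|\mathcal X_n|^{-1}\sum_\rho d_{2\rho}\,\phi_\rho(\mu)\,\mathcal C_\rho.$$
Compare the coefficients of $m_\kappa$, for $\kappa$ of level at most $k$. On the left, we count the ways to select disjoint sets of parts of $\mu$ with sums $\kappa_2,\kappa_3,\dots$. This count is a polynomial of degree at most $k$ in $n_1(\mu),\dots,n_k(\mu)$.

On the right, we get a combination of the $\phi_\rho(\mu)$ with $\rho\ge\kappa$. These all have level at most $k$, and $\phi_\kappa$ has a non-zero coefficient. Solving this triangular system shows that every $\psi_\rho$ of level at most $k$ is a polynomial of the stated form.

Such polynomials form a fixed finite-dimensional space. By Lemma 9, the Gram matrix of its monomials under the law of $d(x,y)$ converges to their Gram matrix under independent Poisson variables, which is positive definite. Since $\psi_\rho$ has norm one, its coefficients are bounded. The same holds for $h_k=\sum\sqrt{d_{2\rho}}\,\theta_\rho\psi_\rho$ by Proposition 2. ∎

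### A.3 Matchings Confined to Blocks

*Proof of Proposition 4.* Squaring the operator $h$ gives $g=\sum_{\rho\vdash t}d_{2\rho}\theta_\rho^2\phi_\rho$. The term of level zero equals $1$. Fix a large $k$, and write $\mu=d(x^0,x)$. Let $\mathbb P$ denote the uniform law of $x$ on $\mathcal X_t$, and let $\mathbb P'$ be that law conditioned on the event $\mathcal B$ that $x$ respects the blocks.

By Propositions 2 and 3, the terms of levels $1,\dots,k$ sum to $O(t^{-1}\operatorname{len}(\mu)^k)$. Under $\mathbb P'$, the variable $\operatorname{len}(\mu)$ is a sum of independent Bernoulli variables with total mean $O(\log t)$. These terms therefore tend to zero in $L^R(\mathbb P')$.

Let $g_{>k}$ be the sum of the remaining terms. Proposition 2 gives
$$|g_{>k}|\le1/q_t=O(\sqrt t),\qquad\mathbb E\,g_{>k}^2=\sum_{\text{level}>k}d_{2\rho}\theta_\rho^4=O(t^{-2k}).$$
To transfer this bound to $\mathbb P'$, let the blocks have sizes $2t_1,\dots,2t_K$, and put $M=t!/\prod t_i!$. View the blocks as a coloring of the edges of $x^0$. By symmetry, we may choose this coloring uniformly among the $M$ possibilities. The event $\mathcal B$ says that it is constant on each cycle of $x^0\cup x$. Hence
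$$\mathbb P(\mathcal B\mid\mu)\le K^{\operatorname{len}(\mu)}/M.$$
Since $(2t-1)!!/(2^tt!)$ lies in $[1/(2t+1),1]$, we also have
$$\mathbb P(\mathcal B)=\frac{\prod_i(2t_i-1)!!}{(2t-1)!!}\ge\frac{(2t+1)^{-K}}{M}.$$
Thus $\mathbb P'(\mu)/\mathbb P(\mu)\le(2t+1)^KK^{\operatorname{len}(\mu)}$. Moreover,
$$\mathbb EK^{2\operatorname{len}(\mu)}=\prod_{i\le t}\Big(1+\frac{K^2-1}{2i-1}\Big)=O(t^{K^2/2}).$$
By Cauchy–Schwarz, $\mathbb E'|g_{>k}|^R=O(t^{R/2+K+K^2/4-k})$. This tends to zero for large $k$, uniformly in the block sizes. ∎

## B Moments

### B.1 Independent Matchings

*Proof of Theorem 5.* Put $\Phi=\prod_\ell(X_\ell^*)_{j_\ell}$, $L=\sum\ell j_\ell$ and $k=L+|\Gamma|$. Summing over the positions and colors of the cycles writes $\Phi$ as a sum of $O(n^L)$ terms. Each has the form $\prod_i\mathbf 1[E_i\subseteq x_i]$ for fixed edge sets $E_i$.

In one such term, replace the factors $h$ by $h_k$ successively. Consider the step for the pair $\{i,i'\}$, and condition on all other matchings. No other factor involves both $x_i$ and $x_{i'}$, so the other factors multiply to $f(x_i)f'(x_{i'})$ for some $f,f'$. The conditional error is at most
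$$\|h-h_k\|_{\mathrm{op}}\,\|f\|_2\,\|f'\|_2.$$
By Jensen's inequality, the mean of $\|f\|_2\|f'\|_2$ is at most the unconditional $L^2$ norm of the product of the other factors. This norm is $O(n^{|\Gamma|/2})$. Indeed, $h=O(\sqrt n)$, while all moments of $h_k$ are bounded by Proposition 3 and Lemma 9. The total error is therefore $O(n^{L+|\Gamma|/2-k-1})=o(1)$.

After the replacements, the factors are polynomials with bounded coefficients in disjoint groups of the variables from Lemma 9. Hence
$$\mathbb E\Big[\Phi\prod_{\Gamma}h_k(x_i,x_{i'})\Big]=\mathbb E\Phi\cdot(\mathbb Eh_k)^{|\Gamma|}+o(1).$$
Here $\mathbb Eh_k=1$, and Lemma 9 gives the limit of $\mathbb E\Phi$. ∎

### B.2 The Sum over Overlaps

*Proof of Proposition 7.* Let $\nu$ be the empirical distribution of $\boldsymbol\pi$, and let $\nu_i(j)=|V_{(i,j)}|/N$ be its marginals. Write $D$ for relative entropy with respect to the uniform distribution. For even $m\ge0$, the ratio $(m-1)!!/(m/e)^{m/2}$ is bounded above and below, and it tends to $\sqrt2$. For admissible $\boldsymbol\pi$, it follows that
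$$J=C(\boldsymbol\pi)\exp\Big(\frac N2\sum_iD(\nu_i)\Big),$$
where $C(\boldsymbol\pi)$ is bounded and tends to $2^{(r-1)^2/2}$ when all $|V_c|\to\infty$.

Sharpening an inequality of Carlen et al. (2006), Bristiel & Caputo (2024) proved that every distribution $\nu$ on $S_r$ satisfies
$$\sum_iD(\nu_i)\le\frac{r\log r}{\log r!}\,D(\nu).$$
The constant is below $2$ for $r\ge3$. Thus $J=O(e^{(1-\eta)ND(\nu)})$ for some $\eta>0$.

A given $\nu$ has probability at most $e^{-ND(\nu)}$. Within $N^{-1/3}$ of uniform, Stirling's formula improves this by a factor $O(N^{-(r!-1)/2})$. Pinsker's inequality now proves the second claim. It also shows that distances above $M/\sqrt N$ contribute an amount tending to zero as $M\to\infty$, uniformly in large $N$.

We may therefore restrict to bounded $\xi=\big(\sqrt N(\nu_i(j)-1/r)\big)_{i,j}$, where the exponent equals $\frac r4|\xi|^2+o(1)$. The matrix $\xi$ lies in the $(r-1)^2$-dimensional space of matrices with zero row and column sums. The group $S_r\times S_r$ acts irreducibly on this space, and $\mathbb E|\xi|^2=r-1$. So $\xi$ converges to an isotropic Gaussian with variance $1/(r-1)$ in each direction.

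The indicator of admissibility is the average of $\prod_v(-1)^{\sum_i\alpha_{i,\pi_v(i)}}$ over $\alpha\in\mathbb F_2^{r\times r}$. Insert this average into the characteristic function of $\xi$, which factors over $v$. A term tends to zero unless $\sum_i\alpha_{i,\sigma(i)}$ is constant in $\sigma\in S_r$. That happens exactly for the $2^{2r-1}$ matrices of the form $\alpha_{ij}=\alpha'_i+\alpha''_j$, and then the sign is $1$ because $N$ is even.

Admissibility thus has limiting probability $2^{-(r-1)^2}$ and is asymptotically independent of $\xi$. The Gaussian integral gives
$$\mathbb EJ\to2^{(r-1)^2/2}\,2^{-(r-1)^2}\Big(1-\frac r{2(r-1)}\Big)^{-(r-1)^2/2}=\Big(\frac{r-1}{r-2}\Big)^{(r-1)^2/2}.\qquad∎$$

## C Two Factorizations

In this section, we prove Theorem 6. We write $\mathbb P$ for the law from Section 3.2, and note that $m_c\sim n/r$. An event is *negligible* if its probability is $O(N^{-C})$ for every $C$. We first establish three properties that fail only on negligible events, and then give the entropy argument.

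We use a standard concentration inequality. If re-pairing two edges of one class changes a statistic $S$ by at most $\Delta$, then
$$\mathbb P(|S-\mathbb ES|\ge z)\le2\exp\big(-z^2/(2rn\Delta^2)\big).\tag{5}$$
This is Azuma's inequality for the edge-exposure martingale (Wormald, 1999, Theorem 2.19), with the classes exposed one after another.

### C.1 Short Segments

An *$a$-segment of length $\ell$* is a path of $F_a$ on $\ell$ vertices, together with the two half-edges of $F_a$ that leave its ends. A segment is *closable* if it is an $a$-segment for some $a$ and its two terminal half-edges have the same class. Put $\beta_\ell=0$ for odd $\ell$, and
$$\beta_\ell=2R-r(r-2)(r-1)^{2-\ell}\qquad\text{for even }\ell.$$

**Lemma 10.** *Fix $L$ and $\varepsilon>0$. Outside a negligible event, the following holds for each $\ell\le L$. At least $(\beta_\ell-\varepsilon)n/r$ closable segments of length $\ell$ share their terminal pair with no other segment of length at most $L$.*

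*Proof.* Orient a segment and list its classes $c_0,\dots,c_\ell$, including the terminal ones. Consecutive classes differ in both coordinates. For a given list, there are $(1+o(1))N/(r(r-1))$ possible first vertices. Each later vertex has the required next class with probability $1/(r-1)+o(1)$. The expected count is therefore $(1+o(1))(N/r)(r-1)^{-\ell}$.

The list of a closable segment is a pair of proper colorings of an $\ell$-cycle, at least one of which uses only two colors. There are none for odd $\ell$. For even $\ell$, their number is
$$2R\big((r-1)^\ell+r-1\big)-R^2=(r-1)^\ell\beta_\ell.$$
Dividing by the two orientations gives the mean $(\beta_\ell+o(1))n/r$.

Two segments with the same terminal pair contain a cycle of length at most $2L$ in their union. The expected number of such cycles is $O(1)$, and each meets $O(1)$ short segments. All these counts have $\Delta=O(1)$, so (5) applies. ∎

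### C.2 Overlaps

Let $u$ be a half-edge at a vertex $v$, with class in $a$. Walk along $F_a$ from $v$ in the direction away from $u$, and let $E_a(u,L)$ be the set of edges used in the first $L$ steps. For $a\ne a'$, define
$$O_L=\sum_{u\text{ with class in }a\cap a'}|E_a(u,L)\cap E_{a'}(u,L)|.$$

**Lemma 11.** *There is $C=C(r)$ such that, outside a negligible event, $O_L\le C(N\sqrt L+L^2)$ for all $L\ge1$ and all $a\ne a'$.*

*Proof.* Put $\Lambda=\lceil\log^2N\rceil$. Expose a path of $F_a\cap F_{a'}$ one edge at a time. If $a,a'$ both consist of rows, or both of columns, it cannot continue beyond one edge. Otherwise, continuing at a new vertex $v$ prescribes a second value of $\pi_v$. During the first $\Lambda$ steps, this has probability $1/(r-1)+o(1)\le0.6$.

Hence the component of $F_a\cap F_{a'}$ at a given vertex has expected size $O(1)$. Outside a negligible event, all components have at most $\Lambda$ edges.

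For $L>N/(20r)$, the bound $O_L\le rNL$ suffices. For smaller $L$, fix $u$ and expose $E_a(u,L)$. Call the components of $E_a(u,L)\cap F_{a'}$ *runs*. Now expose the walk along $F_{a'}$. Unless a run contains the starting vertex, the walk can first reach it only through a newly exposed edge. Therefore
$$|E_a(u,L)\cap E_{a'}(u,L)|\le\zeta_0+\zeta_1+\dots+\zeta_L.$$
Here $\zeta_0$ is the number of edges in the run at the start, and $\zeta_k$ is the number in the run hit by the $k$th new edge. These are zero when there is no such run or edge.

A new edge has a uniform endpoint among at least $N/(2r)$ vertices, and it can hit a run only at one of its two ends. For $k\ge1$, the conditional mean of $\zeta_k$ is thus at most $4rL/N$.

If $L\le N^{1/10}$, this gives $\mathbb EO_L=O(N)$. Since $O_L$ has $\Delta=O(L^2)$, inequality (5) with $z=N$ proves the claim.

If $L>N^{1/10}$, apply $e^z\le1+2z$, valid on $[0,1]$, to $\min(\zeta_k,\Lambda)/\Lambda$. Markov's inequality gives
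$$\mathbb P\Big(\sum_{k\ge1}\min(\zeta_k,\Lambda)>8rL^2/N+\Lambda^2\Big)\le e^{-\Lambda}.$$
A union bound over $u$ and $L$ finishes the proof, since $2\Lambda^2\le\sqrt L$ for large $N$. ∎

### C.3 Equidistribution

Intuitively, the positions of an edge along the different Hamilton cycles through it should be independent. We prove this by counting labelings, as in the entropy inequalities of Backhausz & Szegedy (2018).

Fix $Q$ and put $\Sigma=[Q]\times\{\pm\}$. A bar denotes a change of sign. A *$Q$-labeling* consists of maps $Z_a:[N]\to\Sigma$, $a\in\mathcal A$, with two properties:

- each $Z_a$ takes every value between $N/(2Q)-2$ and $N/(2Q)+2$ times;
- all but at most $Q$ edges $vv'$ of $F_a$ satisfy $Z_a(v')=\overline{Z_a(v)}$.

For a class $c$, write $Z_c=(Z_a)_{a\ni c}$.

**Lemma 12.** *Fix $Q$ and $\varepsilon>0$. Outside a negligible event, the following holds for every $Q$-labeling and every class $c$. For uniform $v\in V_c$, the law of $Z_c(v)$ is within $\varepsilon$ of uniform in total variation.*

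*Proof.* Let $(\pi,Z)$ be a random pair whose law is a prescribed empirical distribution of $(\pi_v,Z(v))$. Write $H$ for entropy. At most $e^{NH(Z\mid\pi)}$ maps have this empirical distribution.

Fix one, and suppose that $Z_c$ takes the value $z$ exactly $k_z$ times on $V_c$. Apart from boundedly many edges, a compatible matching consists of bijections between vertices labeled $z$ and $\bar z$. There are at most $N^{O(1)}\prod_z\sqrt{k_z!}$ such matchings, out of $(2m_c-1)!!\ge\sqrt{(2m_c-1)!}$. The expected number of $Q$-labelings with the prescribed distribution is therefore at most $N^{O(1)}e^{N\Psi}$, where
$$\Psi=H(Z\mid\pi)-\frac12\sum_iH\big(Z_{(i,\pi(i))}\mid\pi(i)\big).$$
There are polynomially many empirical distributions, and $\Psi$ is continuous. By compactness, it suffices to prove the following when $\pi$ and each $Z_a$ are exactly uniform: $\Psi\le0$, and equality forces $Z_{(i,j)}$ to be uniform given $\pi(i)=j$.

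First, replacing the conditioning on $\pi(i)$ by conditioning on $\pi$ cannot decrease $\Psi$. Equality requires:

(i) the law of $Z_{(i,j)}$ given $\pi=\sigma$ is the same for all $\sigma$ with $\sigma(i)=j$.

Next, condition on $\pi=\sigma$. For $e=\{i,i'\}$, let $W_e$ consist of the two labels indexed by rows $e$ and by columns $\sigma(e)$. Then $Z=(W_e)_e$ and $Z_{(i,\sigma(i))}=(W_e)_{e\ni i}$. For any order on the pairs $e$, the chain rule gives Shearer's inequality (Chung et al., 1986):
$$\sum_iH\big((W_e)_{e\ni i}\big)=\sum_e\sum_{i\in e}H(W_e\mid W_{e'}:e'<e,\ i\in e')\ge2\sum_eH(W_e\mid W_{e'}:e'<e)=2H(Z).$$
Hence $\Psi\le0$.

In the case of equality, put the pairs containing $i$ first. For $e=\{i,i'\}$, the term indexed by $i'$ is $H(W_e)$, so $W_e$ is independent of its predecessors. Thus:

(ii) given $\pi=\sigma$, the variables $W_e$ with $e\ni i$ are independent.

Since $r\ge3$, there are two permutations that send $i$ to $j$ and disagree everywhere else. By (i), they give the same law of $Z_{(i,j)}$. By (ii) for the first, this law factors into pairs. By (ii) for the second, the two members of each such pair are independent. So all coordinates of $Z_{(i,j)}$ are independent.

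Finally, let $a$ consist of rows $i,i'$. By (i), the law of $Z_a$ given $\pi=\sigma$ is a function of $\sigma(i)$ alone, and also of $\sigma(i')$ alone. Since $r\ge3$, it does not depend on $\sigma$, and so it is uniform. For columns, the same argument applies with $\sigma^{-1}$. ∎

### C.4 The Entropy Bound

The random-order entropy method is due to Radhakrishnan (1997). Glock & Sgueglia (2025) also use entropy for Hamiltonian matchings. To obtain the exact constant, we stop the process when boundedly many edges remain.

*Proof of Theorem 6.* Since $\gamma>0$, we may pass to a subsequence along which $\Pi\ge q_n^R$. Let $\mathbb P^*$ be $\mathbb P$ conditioned on all $F_a$ being Hamilton cycles. Negligible events remain negligible under $\mathbb P^*$.

Give the edges independent uniform times in $[0,1]$, and reveal them in decreasing order of time. At time $s$, the edges with time at most $s$ are *hidden*. Let $t_c(s)$ be the number of hidden edges of class $c$.

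A pair of hidden half-edges of class $c$ is *forbidden* if it is the terminal pair of a segment of length less than $N$ whose internal edges are all revealed. Joining such a pair would close a non-Hamilton cycle in some $F_a$. Let $B_c(s)$ count the forbidden pairs, and let $b_c(s)$ be its expectation over the times, given the graph.

Fix a large $T$ and a small $s_1$, and put $s_0=T/N$. Let $w$ be the proportion of class-respecting matchings of the half-edges hidden at time $s_0$ that make every $F_a$ a Hamilton cycle.

**The chain rule.** Condition on the list of times and classes, which is independent of the graph. Under $\mathbb P^*$, the ordered list of edges is uniform on a proportion $\Pi$ of all possible lists. An edge of class $c$ has $\binom{2t_c}2$ possible values, of which $B_c$ are excluded. The chain rule for entropy and $-\log(1-z)\ge z$ give
$$-\log\Pi\ge\mathbb E^*\sum_{\text{edges of time}>s_0}\frac{B_c}{\binom{2t_c}{2}}+\mathbb E^*[-\log w].$$
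Each summand refers to the class of its edge, just before that edge is revealed.

Given the graph, conditioning an edge to have time $s$ has the same effect on the hidden set as conditioning it to be hidden at time $s$. The mean of the sum is therefore
$$\int_{s_0}^1\sum_c\mathbb E\Big[\frac{B_c(s)}{2t_c(s)-1}\Big]\frac{ds}s.$$
A fixed pair is forbidden when its two edges are hidden and a decreasing event holds for the set of other hidden edges. By Harris's inequality, the conditional mean of $t_c(s)$ is then at most $sm_c+2$. Applying Jensen's inequality to each pair yields
$$-\log\Pi\ge\mathbb E^*\int_{s_0}^1I(s)\,\frac{ds}s+\mathbb E^*[-\log w],\qquad I(s)=\sum_c\frac{b_c(s)}{2sm_c+3}.\tag{6}$$
All terms are non-negative. We bound the three stages separately.

**The first stage.** A closable segment of length $\ell<N$ makes its terminal pair forbidden with probability $s^2(1-s)^{\ell-1}$. For $s\ge s_1$, we have $2sm_c+3=(2+o(1))sn/r$ uniformly. Apply Lemma 10, then let $\varepsilon\to0$ and $L\to\infty$. We obtain
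$$\liminf\mathbb E^*\int_{s_1}^1I(s)\,\frac{ds}s\ge\sum_\ell\frac{\beta_\ell(1-s_1)^\ell}{2\ell}\ge\frac R2\log\frac1{2s_1}-\gamma.\tag{7}$$

**The middle stage.** Fix $a$ and $c\in a$. Number the edges of $F_a$ cyclically, and let $f(k)$ indicate that edge $k$ has class $c$. Put $A(\ell)=\sum_{k\in\mathbb Z/N}f(k)f(k+\ell)$, so that $A(\ell)\le A(0)=m_c$.

The sequence $(1-s)^{|\ell|}$ has a non-negative Fourier transform. Keeping only the zero frequency of $f$ gives
$$\sum_{\ell\in\mathbb Z}(1-s)^{|\ell|}A(\ell)\ge\frac{m_c^2}N\cdot\frac{2-s}s.$$
The expected number of class-$c$ pairs forbidden by $a$-segments is therefore
$$\sum_{\ell=1}^{N-1}s^2(1-s)^{\ell-1}A(\ell)\ge sm_c\Big(\frac{m_c}N-s-(1-s)^{N-1}\Big).$$

A pair may be forbidden by both an $a$-segment and an $a'$-segment, of lengths $\ell$ and $\ell'$. This has probability at most $s^2(1-s)^{\max(\ell,\ell')-1}$. By Lemma 11, the expected number of such pairs is at most
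$$s^2\sum_{L\ge1}s(1-s)^{L-1}O_L=O\big(s^{3/2}N+1\big).$$
Subtract these double counts and use the exact identity $\sum_{c\in a}m_c=N$. Outside a negligible event, we find
$$I(s)\ge\frac R2-O\Big(\sqrt s+\frac1{sN}\Big),$$
with a constant depending only on $r$. Hence
$$\mathbb E^*\int_{s_0}^{s_1}I(s)\,\frac{ds}s\ge\frac R2\log\frac{s_1N}T-O\Big(\sqrt{s_1}+\frac1T\Big)-o(1).\tag{8}$$

**The last stage.** The counts $t_c=t_c(s_0)$ are independent of the graph. They converge to independent Poisson variables with mean $T/(2r)$. Thus $t_a=\sum_{c\in a}t_c$ converges to a Poisson variable with mean $T$.

Condition on a fixed vector $\mathbf t=(t_c)$ with positive entries. Number the hidden edges within each class and orient them at random. This identifies their half-edges with a fixed set, and the hidden edges with a fixed matching $x^0$ of that set. Let $x_a^0$ be its restriction to the classes in $a$. The revealed paths of $F_a$, including single vertices, define another matching $y_a$ of the same $2t_a$ half-edges.

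We claim that the $y_a$ are asymptotically independent, each uniform among the matchings that are Hamiltonian with $x_a^0$. Cut $F_a$ into $Q$ arcs of nearly equal size. Label each vertex by its arc and by its side in the bipartition of the even cycle $F_a$. This gives a $Q$-labeling.

The initial vertices of the hidden edges are, up to $o(1)$ in total variation, independent uniform samples from the sets $V_c$. By Lemma 12, their labels, over all hidden edges and all $F_a$ containing them, are asymptotically independent and uniform.

Except with probability $O_{\mathbf t}(1/Q)+o(1)$, the initial vertices on each $F_a$ lie in distinct arcs. The arcs then determine the cyclic order of the hidden edges. The signs determine their directions, because the two colors alternate along $F_a$. Letting $Q\to\infty$, the cyclic orders and directions become uniform and independent over $a$. Each Hamiltonian $y_a$ arises from exactly two choices of order and directions, which proves the claim.

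The limiting law of $(y_a)$ thus has density $\prod_ah(x_a^0,y_a)$ with respect to independent uniform matchings. For a uniform class-respecting matching $x$, we have $w=\mathbb E_x\prod_aq_{t_a}h(x_a,y_a)$. Consequently,
$$\mathbb E^*[w\mid\mathbf t]\to\prod_aq_{t_a}\cdot\mathbb E_x\prod_ag(x_a^0,x_a)\le\prod_aq_{t_a}(1+\varepsilon_{t_a}).$$
The inequality follows from Hölder's inequality and Proposition 4 with $K=2r$.

Now use $\mathbb E^*[-\log w\mid\mathbf t]\ge-\log\mathbb E^*[w\mid\mathbf t]$, and sum over $\mathbf t$ by Fatou's lemma. Vectors with a zero entry contribute a non-negative amount, and their limiting probability is exponentially small in $T$. Since $-\log q_t=\frac12\log(4t/\pi)+o(1)$ and $t_a$ concentrates at $T$, we obtain
$$\liminf\mathbb E^*[-\log w]\ge\frac R2\log\frac{4T}\pi-\eta(T),\tag{9}$$
where $\eta(T)\to0$ as $T\to\infty$.

**Conclusion.** Insert (7), (8) and (9) into (6). The logarithms add up to $\frac R2\log(4n/\pi)=-R\log q_n+o(1)$. Therefore
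$$\limsup\log\big(\Pi/q_n^R\big)\le\gamma+O\big(\sqrt{s_1}+1/T\big)+\eta(T).$$
Letting $s_1\to0$ and $T\to\infty$ completes the proof. ∎
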